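# On the decidability of sabotage games for teams of travelers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raju, Bakirtzis, and Topcu model network availability by sabotage games in which one traveler with limited sensing faces a mobile saboteur who may secretly delete $m$ vertices. We study this game for a team of travelers who see one another's positions but have private sensors. With one deletion, the existence of a winning strategy is decidable in exponential time for teams of any size. With two travelers, it is undecidable for Büchi objectives at two deletions and for reachability at four.

Our main result is that, for two travelers, a shared coin and an arbitrarily small risk get around this barrier. For every budget and every $\varepsilon>0$, an algorithm either certifies that no winning strategy exists or builds a finite-memory strategy that wins with probability at least $1-\varepsilon$, even if the saboteur sees all past tosses. The algorithm extends to larger teams whose inspections satisfy a balance condition. Sharing the coin is essential. With private coins, no such algorithm exists for any $\varepsilon<1/2$, already for two travelers, four deletions, and Büchi objectives.

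## I. Introduction

Games on graphs turn availability requirements into questions that an algorithm can answer. In a sabotage game [2], a traveler heads for a goal while a saboteur removes parts of the graph. Raju, Bakirtzis, and Topcu [1] adapt this game to network security. Their saboteur walks along his own edges and has a budget of $m$ secret vertex deletions. Their traveler discovers deletions through an observation function. They show that the game is EXPTIME-complete, already for $m=1$.

In that model, one decision maker collects every sensor reading. A network, however, is usually operated by several agents with separate probes. Coordination under private information is undecidable in general [3], [4], but the classical proofs feed the agents unbounded streams of private inputs. A sabotage game hides much less: all positions are public, and at most $m$ secret events occur in the entire play. We ask whether this budget makes coordination algorithmically solvable.

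For a Büchi objective that must be met with certainty, the answer changes between one deletion and two. For two travelers who share a coin and accept a small risk, synthesis is possible at every budget.

**Contributions**

1. With one deletion, the game is solvable in EXPTIME for any number of travelers (Theorem 1). This matches the lower bound of [1] for one traveler.
2. With two travelers, Büchi games are undecidable for every fixed $m\ge2$, and reachability games for every fixed $m\ge4$ (Theorems 2 and 3).
3. We introduce *$\varepsilon$-synthesis*: either certify that the team has no winning strategy, or construct a randomized strategy that loses with probability at most $\varepsilon$ over the whole play. With a shared coin, we solve it for two travelers and for all *balanced* teams (Theorem 4). With private coins, it is unsolvable for Büchi objectives, $m\ge4$, and $\varepsilon<1/2$ (Theorem 3).
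4. For arbitrary teams, we solve $\varepsilon$-synthesis for reachability when the saboteur must schedule his deletions in advance (Theorem 5).

**Table I.** Solving sabotage games for teams.

| Problem | Travelers | Budget | Objective | Result |
|---|---|---|---|---|
| exact | any | 1 | both | EXPTIME |
| exact | 2 | fixed, $\ge2$ | Büchi | undecidable |
| exact | 2 | fixed, $\ge4$ | reachability | undecidable |
| $\varepsilon<1/2$, private coins | 2 | fixed, $\ge4$ | Büchi | unsolvable |
| $\varepsilon>0$, shared coin | 2, or balanced | any | both | solvable, finite memory |
| $\varepsilon>0$, shared coin, scheduled deletions | any | any | reachability | solvable |

### A. Teams under threat

*Scenario [Coordinated failover].* Two agents take turns probing a router that an intruder may disable. If it fails, they must move to a backup route in the same round. An agent who finds the router down cannot tell whether her partner noticed one probe earlier or will notice one probe later. Each possible failure time is thus confused with the next by one of the agents.

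This is the chain of uncertainty behind the coordinated attack problem [5]. It grows as the play goes on, and our lower bounds store computations in it.

A shared coin cuts the chain, as in randomized coordinated attack [6]. At rare random moments, each agent acts as if her own reading were common knowledge. The agents disagree only if the failure happened just before such a moment, which the intruder cannot arrange. Our main theorem turns this observation into a synthesis procedure for all two-traveler games.

## II. Team sabotage games

We take the game of [1] and give it $k$ travelers.

**Definition 1.** A *team sabotage game* is a tuple $G=\langle V,E_T,E_B,(\iota_1,\dots,\iota_k),\iota_B,m,Obs,F\rangle$ with

- a set $V$ of $n$ vertices;
- directed edge sets $E_T$ for the travelers and $E_B$ for the saboteur, each with an edge out of every vertex;
- initial positions for the travelers $A_1,\dots,A_k$ and the saboteur;
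- a budget $m\ge1$, an observation function $Obs\colon V\to2^V$, and final vertices $F\subseteq V$.

A *configuration* $(t_1,\dots,t_k,b,T)$ lists the positions and the set $T$ of marked (deleted) vertices, which is initially empty. A round has three steps.

1. The travelers move simultaneously along $E_T$.
2. The saboteur moves along an edge of $E_B$. He may mark any endpoint of this edge that holds no traveler, subject to $|T|\le m$.
3. Everyone sees all positions. Traveler $A_i$ *inspects* the vertices of $Obs(t_i)$ and privately learns which are marked.

A configuration is *fatal* if some $t_i$ lies in $T\cup\{b\}$. Thus, as in the gadgets of [1], the saboteur can catch a traveler. A configuration is *final* if some $t_i$ lies in $F$.

Under the *Büchi* objective, the team wins if no configuration is fatal and infinitely many are final. Under the *reachability* objective, the play stops at the first final configuration. The team wins if it stops and none of its configurations is fatal.

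**Definition 2 (Scenario and view).** A *public history* $h$ is a legal sequence of position tuples, and $h_r$ is its part up to round $r$. A *scenario* $\omega$ over $h$ assigns to at most $m$ vertices a round in which $h$ allows them to be marked. The *view* of $A_i$ assigns to each marked $v$ the first round $r\ge\omega(v)$ in which she inspects $v$, if there is one.

**Definition 3 (Strategy).** A strategy $\pi=(\pi_1,\dots,\pi_k)$ gives each traveler a move $\pi_i(h,y)$ for every public history $h$ and view $y$. A scenario over $h$ *agrees* with $\pi$ if all traveler moves in $h$ are those that $\pi$ prescribes in this scenario. The strategy is *winning* if the team wins every play that agrees with it.

With *private coins*, each traveler also has an independent random source that nobody else sees. With a *shared coin*, a fixed number of fresh fair bits is shown to everyone, including the saboteur, at the start and after each round. A randomized strategy *guarantees* $x$ if it wins with probability at least $x$ against every saboteur strategy. It has *finite memory* if each traveler is implemented by a finite automaton.

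**Definition 4 ($\varepsilon$-synthesis).** Given $G$ and a rational $\varepsilon\in(0,1)$, either report correctly that the team has no winning strategy, or output a randomized strategy that guarantees $1-\varepsilon$.

For some games both answers are correct, and then either is accepted.

## III. Solving team sabotage games exactly

### A. Coordinator games

A *coordinator game* is a finite two-player game whose states have a public part and a hidden part. The coordinator picks an action, and an opponent picks one of the successor states that the action allows. The coordinator sees only the public parts, which carry a reachability or Büchi objective.

The subset construction [7], [8] solves such a game in time polynomial in its size and in the number of reachable pairs (public part, set of possible hidden parts). If the coordinator wins, it returns a winning finite automaton.

Following [9], our coordinator's actions are *prescriptions*: one table per traveler that maps a summary of her view to a move. The next lemma is our tool for showing that a summary suffices.

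**Lemma 1.** Let $\pi$ be winning, and consider any play with public part $h$. Suppose that for every round $r$, some scenario over $h_r$ agrees with $\pi$ and has the same marked set as the play after round $r$. Then the team wins the play.

*Proof.* Every configuration of the play also occurs under $\pi$, so none is fatal. If $h$ is finite, the play has stopped at a final configuration. Otherwise, the scenarios over the histories $h_r$ that agree with $\pi$ form an infinite, finitely branching tree. By König's lemma, some play with public part $h$ agrees with $\pi$. Hence $h$ meets the requirement on final configurations. ∎

### B. One deletion

**Theorem 1.** For $m=1$ and either objective, the existence of a winning strategy is decidable in EXPTIME, with $k$ part of the input.

*Proof.* We show that, besides the public history, a traveler needs to know only where she has seen the mark.

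Let $\pi$ be winning. Among the scenarios over $h$ that agree with $\pi$ and mark $v$, let $\omega(h,v)$ be the one that marks $v$ latest. Define $\hat\pi$ as follows. A traveler who has seen nothing plays $\pi_i$ on the empty view. A traveler who has seen the mark on $v$ plays $\pi_i$ on her view in $\omega(h,v)$.

> **Invariant.** After round $r$ of a play of $\hat\pi$, if nothing is marked, then the empty scenario over $h_r$ agrees with $\pi$. If $v$ was marked in round $t$, then $\omega(h_r,v)$ exists and marks $v$ in round $t$ or later.

In the first case, the travelers follow $\pi$ in round $r+1$. The actual scenario then agrees with $\pi$, whether or not a mark is placed in that round.

In the second case, a traveler who has seen nothing has not inspected $v$ in any round from $t$ on. Her view in $\omega(h_r,v)$ is therefore empty too. So all travelers move as $\pi$ prescribes in $\omega(h_r,v)$, and this scenario still agrees with $\pi$ over $h_{r+1}$. The invariant follows, and $\hat\pi$ is winning by Lemma 1.

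It remains to solve the coordinator game whose prescriptions map $V\cup\{\text{nothing}\}$ to moves. Its public part consists of the positions, with a losing sink for fatal configurations. Its hidden part is either "no mark" or a pair $(v,I)$, where $I$ is the set of travelers who have seen the mark on $v$. A winning coordinator strategy depends only on the public history, so every traveler can compute it.

For a fixed public history and a fixed $v$, the possible sets $I$ form a chain, because an earlier mark has been seen by at least the same travelers. There are at most $(2^k+1)^{k+1}$ chains and $n^{k(n+1)}$ prescriptions. The subset construction therefore takes exponential time. ∎

### C. Gadgets

We write our reductions as *scripts*. A script has a set $U$ of *sites*, a budget $m$, and a finite control graph with an initial node. On arrival at a node, each traveler inspects a specified set of sites. There are three kinds of nodes.

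- At a *choice* node $q$, the travelers simultaneously announce letters $\bar a=(a_1,\dots,a_k)$. The saboteur then publicly picks a successor from a nonempty set $\delta(q,\bar a)$.
- At a node $\mathrm{plant}(v)$, the saboteur may secretly mark the site $v$. There is one successor.
- At a node $\mathrm{test}(\mathcal W)$, the play ends. The team wins exactly when $T\in\mathcal W$, where $\mathcal W$ is a family of sets of at most $m$ sites.

An infinite play is won if it visits *accepting* nodes infinitely often. A reachability script has no accepting nodes.

**Lemma 2.** From a script, one can build in polynomial time a team sabotage game with the same travelers, budget, and kind of objective such that:

1. If the team has a winning strategy in the script, it has one in the game.
2. Every strategy in the game yields a strategy in the script that uses the same kind of coins and guarantees at least as much.

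*Proof.* *Stage 1 [Removing tests].* We allow nodes $\mathrm{cross}(v)$, where the team loses if $v$ is marked, and two looping nodes *win* (accepting) and *lose*. We replace $\mathrm{test}(\mathcal W)$ by the following steps.

1. $A_1$ inspects $U$. She either moves to *lose* or names a set $S\in\mathcal W$.
2. She crosses every site of $U\setminus S$.
3. The saboteur may plant each of $m-|S|+1$ fresh sites.
4. $A_1$ inspects these sites, crosses one of her choice, and moves to *win*.

If $S$ is the set of marked sites, some fresh site stays unmarked, and she passes. Otherwise, either she crosses a mark in step 2, or $|T|<|S|$ and the saboteur can mark all fresh sites.

*Stage 2 [Building the graph].* Each node takes two rounds. Nodes without a choice use a dummy letter. For all $q$, $\bar a$, and $q'\in\delta(q,\bar a)$, add the edges
$$t^i_q\to t^i_{q,a_i}\to t^i_{q'}\ \text{ to }E_T,\qquad s_q\to s_{q,\bar a,q'}\to s_{q'}\ \text{ to }E_B.$$
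If $q$ is $\mathrm{cross}(v)$, identify $t^1_{q,a_1}$ with $v$. If $q$ is $\mathrm{plant}(v)$, identify $s_{q,\bar a,q'}$ with $v$. Let $Obs(t^i_q)$ be the set that $A_i$ inspects at $q$, and let $Obs$ be empty elsewhere. The players start at their vertices for the initial node.

Say that $s_q$ *matches* each $t^i_q$, and that $s_{q,\bar a,q'}$ matches each $t^i_{q,a_i}$. As in [1], escapes and captures keep the players in step.

- Every $t$-vertex has traveler edges to two *exits* of its own, which lead to a sink $f$.
- Every $s$-vertex has saboteur edges to the exits of all vertices that it matches.
- Unless $q$ is a plant node, $s_{q,\bar a,q'}$ has saboteur edges to all $t^i_{q''}$ with $q''\ne q'$.

Add self-loops wherever outgoing edges are missing. A saboteur who takes an edge from the last two items is then stuck forever. The final vertices are $f$ and the $t^1_q$ with $q$ accepting.

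*Stage 3 [Correctness].* For claim 2, let the saboteur follow the script, always move to a matching vertex, and mark only at plant nodes. He catches at once any traveler who enters an exit or a wrong $t^i_{q''}$. The team can therefore win only by following the script and, by Stage 1, only on plays that the script declares won.

For claim 1, each traveler acts as follows.

If the saboteur's vertex does not match hers, she takes an exit that he does not occupy and goes on to $f$. He has no edge to this exit. He has never visited it, since he would be stuck there, so it is unmarked.

If his vertex matches hers, she announces the letter given by the script strategy, or moves to the successor $q'$ that he has selected, as appropriate. In a test, $A_1$ names the true set if it is in $\mathcal W$ and gives up otherwise, and she crosses only sites that she has seen unmarked. These moves are safe, because he has no edge to her next vertex and has not marked it. They remain safe with arbitrary letters outside tests, which she uses once another traveler has left.

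If some traveler leaves, she reaches $f$, nobody is harmed, and the team wins. Otherwise, the play follows the script and is won. Marks spent on vertices other than sites only reduce the saboteur's options. ∎

Both reductions use the following gadget. A *chain* consists of a site $u$ and one site $x_\lambda$ for each label $\lambda$. A *pair* is a set $\{u,x_\lambda\}$. Given a parameter $d$, a marked set is *regular* if it is a union of at most $d$ pairs from distinct chains. A *link* with label $\lambda$ is this sequence:

1. $\mathrm{plant}(u)$, omitted in the first link of the chain.
2. $A_2$ inspects $u$.
3. $\mathrm{plant}(u)$, then $\mathrm{plant}(x_\lambda)$.
4. $A_1$ inspects $U$ and may *object*. An objection leads to a test that is won exactly when $T$ is not regular.

An irregular set lets the team win immediately, and objecting to a regular set loses. If $T$ is regular after every link, then each chain is either unmarked or received both marks of a pair within one link.

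Suppose this happened in link $j$. Write $e_j^-$ if $u$ was marked in step 1 and $e_j^+$ if it was marked in step 3. Traveler $A_1$ has the same view $\alpha_j$ in $e_j^-$ and $e_j^+$. Traveler $A_2$ has the same view $\beta_j$ in $e_j^+$ and $e_{j+1}^-$. After $l$ links, the scenarios are the edges of the path
$$\alpha_1\overset{e_1^+}{\text{ — }}\beta_1\overset{e_2^-}{\text{ — }}\alpha_2\overset{e_2^+}{\text{ — }}\cdots\overset{e_l^-}{\text{ — }}\alpha_l\overset{e_l^+}{\text{ — }}\beta_l\overset{\emptyset}{\text{ — }}\alpha_\emptyset.\tag{1}$$
Here $\beta_l$ and $\alpha_\emptyset$ are the empty views, and the last edge is the unmarked scenario.

### D. Two deletions

An *incrementing counter automaton* has finitely many locations and transitions labeled $\mathrm{inc}\ c$, $\mathrm{dec}\ c$, or $\mathrm{ifz}\ c$ (a zero test). Its counters start at zero and may increase spontaneously. It is undecidable whether some run visits accepting locations infinitely often, and no primitive recursive algorithm decides whether some run enters an accepting location [10, Theorem 2.9(b)], [11].

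We may replace the spontaneous increases by *truncated* decrements, $x\mapsto\max(x-1,0)$. Indeed, a truncated run is an incrementing run. Conversely, the transitions of an incrementing run can be executed with truncated decrements and counter values that are no larger.

**Theorem 2.** Fix $m\ge2$. For two travelers, the existence of a winning strategy is undecidable for Büchi objectives and has no primitive recursive algorithm for reachability.

*Proof.* Take $d=1$ and one chain per counter. The $j$-th link of a chain has label $j\bmod3$. The control graph stores the automaton's location and the number $l_c$ of links of each chain $c$, modulo 3. The script starts with one link of every chain.

At a location, each traveler names an outgoing transition and a residue $\rho\in\mathbb Z_3$. The team loses if they disagree or if there is no transition. The transition is then executed as follows.

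- $\mathrm{inc}\ c$: play the next link of chain $c$.
- $\mathrm{ifz}\ c$: the saboteur may continue or call a test. The test is lost exactly when $T$ is a pair of chain $c$ whose label differs from $l_c\bmod3$.
- $\mathrm{dec}\ c$: each traveler says *stay* or *go*, with the outcomes below.

| $A_1$ | $A_2$ | Outcome |
|---|---|---|
| stay | stay | continue |
| go | go | test, won iff $T$ is the pair of $c$ with label $\rho$ |
| stay | go | test, won iff $T$ is the pair of $c$ with label $\rho+1$ |
| go | stay | lose |

For Büchi, the nodes of accepting locations are accepting. For reachability, completing a transition into an accepting location wins.

Given a sequence of transitions, start with $f_c=1$ and replace $f_c$ by $\min(f_c+1,l_c)$ at each $\mathrm{dec}\ c$. Then $l_c-f_c$ is the truncated counter value. Let $P_c$ be the part of path (1) from $\alpha_{f_c}$ to $\alpha_\emptyset$. We drop the index $c$ when it is clear.

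*From a run to a strategy.* The travelers name the transitions of an accepting truncated run, and $A_1$ objects exactly to irregular sets. At a decrement, they name $\rho=f\bmod3$. If $f<l$, then $A_1$ says *go* only on view $\alpha_f$, and $A_2$ only on view $\beta_f$. If $f=l$, both stay.

As long as the play continues, the actual scenario lies on some $P_c$. Indeed, a decrement with $f<l$ ends the play exactly in $e_f^+$ and $e_{f+1}^-$, and the team wins both tests. At a zero test we have $f=l$, so the only pair on $P_c$ has label $l\bmod 3$. Hence every test is won, and a play that meets none of these tests follows the accepting run.

*From a strategy to a run.* Fix a winning strategy. Consider the play in which the saboteur marks nothing and calls no test. Objecting, disagreeing, and saying *go* all lose when $T=\emptyset$. This play therefore names a sequence of transitions that meets the acceptance condition. Call a scenario *alive* if it agrees with the strategy over this public history.

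> **Invariant.** Between transitions, every scenario on every $P_c$ is alive.

The paths $P_c$ share the unmarked scenario, so their union is connected. The travelers agree in each alive scenario. They therefore name the same transition and residue throughout this union.

In a link, the scenarios on the paths and the new scenarios $e^\pm_{l+1}$ are regular, so $A_1$ objects in none of them. This also establishes the invariant after the initial links.

Now consider $\mathrm{dec}\ c$. Both travelers must stay in the unmarked scenario and on the other chains. In particular, $A_2$ stays on $\beta_l$. Suppose $A_2$ goes on $\beta_j$ with $f<j<l$.

- The scenarios $e_j^+$ and $e_{j+1}^-$ force $j\equiv\rho\pmod 3$.
- Then $e_j^+$ forces $A_1$ to go on $\alpha_j$.
- Then $e_j^-$ forces $A_2$ to go on $\beta_{j-1}$.
- This loses in $e_{j-1}^+$, whose label is $\rho+2$.

So $A_2$ stays on $\beta_j$ for all $j\ge\min(f+1,l)$. Because of $e_j^+$, traveler $A_1$ stays on these $\alpha_j$ as well. This proves the invariant.

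Finally, suppose $f<l$ at a zero test. Then $e_{l-1}^+$ is alive, and the saboteur wins in this scenario by calling the test. Hence all zero tests are correct, and the sequence is an accepting truncated run.

The script can be built in exponential time, so Lemma 2 gives both claims. ∎

### E. Four deletions and private coins

We use two undecidable problems about a finite set of Wang tiles. The first asks whether every $N\times N$ square can be tiled [12]. The second specifies which tiles are allowed along each of the four sides and asks whether some square can be tiled. It is undecidable by the standard encoding of halting computations [13]. Checking a tiling by questioning two agents goes back to [3], [14]. Here, deletion times serve as the questions.

**Theorem 3.** Fix $m\ge4$ and consider two travelers.

1. The existence of a winning strategy is undecidable for reachability.
2. For Büchi objectives, no algorithm distinguishes games with a winning strategy from games in which no private-coin strategy guarantees more than $1/2$. Hence $\varepsilon$-synthesis with private coins is unsolvable for every $\varepsilon<1/2$.

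*Proof.* Take $d=2$ and two chains, one for columns and one for rows. The script runs a loop whose $j$-th iteration plays a link of each chain with label $j\bmod3$.

After the loop, $A_1$ names a tile, and simultaneously $A_2$ names a *patch*. A patch is a partial map $Y$ from $\mathbb Z_3^2$ to tiles in which, wherever the entries are defined, $Y(a,b)$ fits to the left of $Y(a+1,b)$ and below $Y(a,b+1)$. If $T$ consists of two pairs with labels $a$ and $b$, the team wins exactly when $Y(a,b)$ is the tile of $A_1$. For any other $T$, it wins.

Suppose the loop has run $N$ times and $\tau$ tiles the $N\times N$ square. Then the team wins as follows. Traveler $A_1$ objects exactly to irregular sets and names $\tau(i,j)$ on view $(\alpha_i,\alpha_j)$. On view $(\beta_i,\beta_j)$, traveler $A_2$ names the restriction of $\tau$ to $\{i,i+1\}\times\{j,j+1\}$, indexed modulo 3.

*Claim 1.* Before each iteration, both travelers announce whether it is the last, and they lose if they disagree. Labels also indicate the first and last iterations, so the final test can enforce the side conditions. A tiling of some square then gives a winning strategy.

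Conversely, fix a winning strategy. Between iterations, a regular scenario consists of two edges of (1), one for each chain. Replacing one edge by an adjacent edge preserves the view of one traveler. By induction over the iterations, all regular scenarios therefore produce the same announcements and no objection. The loop ends after some number $N$ of iterations, since the team wins.

Let $\tau(i,j)$ be the tile named on $(\alpha_i,\alpha_j)$. It satisfies the side conditions. Traveler $A_2$ names the same patch in $(e_i^+,e_j^+)$, $(e_{i+1}^-,e_j^+)$, and $(e_i^+,e_{j+1}^-)$. Hence neighboring tiles fit.

*Claim 2.* Let the saboteur decide when to leave the loop, and make the loop accepting. If all squares can be tiled, the team has a winning strategy.

Otherwise, let him stop at an $N$ for which no tiling exists. Suppose a private-coin strategy wins with probability above $1/2$ in every regular scenario with two pairs. Fix such a scenario, with labels $(a,b)$ and view $(\alpha_i,\alpha_j)$ for $A_1$. Let $X$ be her tile, undefined if she objects. Let $Y$ be the patch that $A_2$ names if she does not object.

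The variables $X$ and $Y$ are independent, and the distribution of each depends only on its owner's view. By assumption,
$$\sum_t\Pr[X=t]\,\Pr[Y(a,b)=t]>\tfrac12 .$$
So a unique tile $\tau(i,j)$ has $x=\Pr[X=\tau(i,j)]>1/2$. With $y=\Pr[Y(a,b)=\tau(i,j)]$, the sum is at most
$$xy+(1-x)(1-y)=\tfrac12+\tfrac12(2x-1)(2y-1).$$
Thus $y>1/2$.

As in Claim 1, any two neighboring cells occur in scenarios with the same view for $A_2$. Two events of probability above $1/2$ intersect, so some patch contains both tiles at their respective positions. Hence $\tau$ is a tiling, a contradiction.

Lemma 2 transfers both claims to sabotage games. ∎

## IV. Exploiting a shared coin

### A. What a traveler must remember

Fix a public history and a vertex $v$. List all inspections of $v$ by round, breaking ties by traveler index. A *shift* of $v$ is a maximal block of consecutive inspections by the same traveler. Number the shifts $1,2,\dots$

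The *record* of a traveler has one entry for each mark that she has seen. It consists of the vertex, the number of the shift in which she first saw the mark, and a bit that says whether this happened at the first inspection of that shift.

**Lemma 3.** Let $\omega$ be a scenario over $h$. For each $i$, let $y_i$ be the view of $A_i$ in some scenario $\omega_i$ over $h$ in which she has the same record as in $\omega$. Then some scenario over $h$ has the same marked set as $\omega$ and gives every $A_i$ the view $y_i$.

*Proof.* Once the marked set is fixed, the marking rounds can be chosen independently for different vertices. Vertices unmarked in $\omega$ occur in no record, and hence in no $y_i$. Consider a vertex $v$ marked in $\omega$. The inspections that see its mark form a final segment of the list.

Suppose this segment is empty or starts at the beginning of a shift. Then every traveler who has seen the mark first saw it at the beginning of a shift. The records determine all views at $v$, and we keep the round $\omega(v)$.

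Otherwise, the segment starts strictly inside some shift $j$, say of $A_i$. Her record shows that the same is true in $\omega_i$. Choose the round $\omega_i(v)$, which gives her the view $y_i$ at $v$. Under either round, every other traveler first sees the mark at the beginning of her first shift after $j$, if there is one. Her record at $v$ is unchanged and determines her view there. ∎

**Lemma 4.** If the team has a winning strategy, it has one in which each move depends only on the public history and the traveler's record.

*Proof.* Let $\pi$ be winning. Call a view of $A_i$ *faithful* over $h$ if it occurs in some scenario over $h$ and all her moves in $h$ are those that $\pi_i$ prescribes on its initial parts. A scenario agrees with $\pi$ exactly when all its views are faithful.

Under the new strategy, $A_i$ takes the first faithful view $y_i$, in a fixed order, that has her actual record. She plays $\pi_i(h,y_i)$, or any move if there is no such view.

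> **Invariant.** After each round, some scenario agrees with $\pi$ and has the same marked set and the same records as the actual play.

Suppose this holds after round $r$. Then all $y_i$ exist. Lemma 3 gives one scenario $\omega'$ with the actual marked set and the views $y_1,\dots,y_k$. It agrees with $\pi$, and in round $r+1$ the travelers move as $\pi$ prescribes in $\omega'$.

Extend $\omega'$ by the marks actually placed in round $r+1$. A record gains an entry exactly when its owner inspects a marked vertex that it does not yet contain, and the public history determines this entry. So the records still coincide. The invariant follows, and Lemma 1 completes the proof. ∎

### B. Reduction to a finite game

Shift numbers are now the only unbounded private information. We use the coin to bound them.

**Definition 5.** A game is *$D$-balanced* if, in every public history, any $D$ consecutive shifts of a vertex include a shift of every traveler.

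**Every game with two travelers is 2-balanced**, because consecutive shifts have different owners. A larger team is balanced, for example, if each vertex is either inspected by at most one traveler or polled by all travelers at least once in every $\Delta$ rounds. In that case $D=k(\Delta+2)$ works.

**Theorem 4.** Given $D$ and a $D$-balanced game with either objective, $\varepsilon$-synthesis with a shared coin can be solved in time
$$2^{(nkmD/\varepsilon)^{O(km)}},$$
and the strategies produced have finite memory. In particular, it is solvable for all two-traveler games, in time $2^{\mathrm{poly}(n/\varepsilon)}$ for each fixed budget.

*Proof.* Let $p$ be the largest power of $1/2$ that is at most $\varepsilon/(2mD)$. Put
$$L=\lceil p^{-1}\ln(2m/\varepsilon)\rceil,\qquad M=kL+1.$$
After each round, toss a coin with heads probability $p$ for every vertex at which a new shift began in that round. A *mishap* occurs if, for some vertex $v$,

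- **(M1)** a toss for $v$ shows heads while $v$ is marked and some traveler has not yet seen the mark, or
- **(M2)** the first $L$ tosses for $v$ after it was marked all show tails.

A *short record* is a record with its shift numbers reduced modulo $M$.

*Stage 1 [The coordinator game].* In the game $\bar G$, the coordinator prescribes moves as functions of short records. The opponent controls the saboteur and all tosses. Whenever a toss for $v$ shows heads, the coordinator is told whether $v$ is marked. She loses at a fatal configuration. Otherwise, she wins as soon as a mishap occurs. Plays with neither event have the objective of $G$.

The public part of a state holds the positions, the latest tosses and answers, and, for each vertex, the owner and the number modulo $M$ of its current shift. There are also two public sinks. The hidden part holds the marked set, the short records, and, for each mark, either its number of tails so far or a flag saying that heads has occurred.

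There are at most $\big((n+1)(L+1)(2M+1)^k\big)^m$ hidden parts and $(2nM+1)^m$ short records per traveler. The subset construction therefore solves $\bar G$ within the stated time. If the coordinator has no winning strategy, we report that the team has none.

*Stage 2 [The report is correct].* We claim that before any mishap, the coordinator's observations and a traveler's short record determine her record.

For a vertex $v$, let $r_v$ be the first round in which the coordinator was told that $v$ is marked, or the current round if there is none. Let $c_v$ be the number of shifts of $v$ begun by the end of round $r_v$. The coordinator knows $c_v$.

Suppose $v$ was marked in round $t$. Since (M2) has not occurred, rounds $t,\dots,r_v$ contain at most $L$ tosses for $v$. A round with a toss begins at most $k$ shifts, and other rounds begin none. Since (M1) has not occurred, every traveler who has seen the mark first saw it in one of these rounds. Her shift number thus lies in $[c_v-kL,\,c_v]$, where its residue modulo $M$ determines it. This proves the claim.

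Now suppose the team has a winning strategy. By Lemma 4, it has one that uses only records. By the claim, the coordinator can prescribe this strategy until the first mishap. No configuration is then fatal, and every play without a mishap meets the objective. So she wins $\bar G$.

*Stage 3 [The randomized strategy].* Suppose a finite automaton wins $\bar G$ for the coordinator. Each traveler stores her short record, the public shift data, and her own copy of this automaton. The tosses come from the shared coin. When a toss for $v$ shows heads, she feeds her copy the answer "marked" exactly if she has seen a mark on $v$. She moves as her copy prescribes, and arbitrarily after an impossible input.

Until the first mishap, every such answer is true. All copies then have the same state, and the play is one that the automaton produces in $\bar G$. Hence the team wins every play without a mishap.

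It remains to bound the probability of a mishap. Fix a saboteur strategy and condition on the play up to the placement of his $\ell$-th mark, say on $v$. Each later toss for $v$ shows heads with probability $p$, whatever happened before it.

By the $D$-th such toss, $D$ consecutive shifts have begun since the mark was placed. By balance, every traveler has then seen it. So this mark causes (M1) with probability at most $Dp$, and (M2) with probability at most $(1-p)^L$. Summing over the at most $m$ marks bounds the probability of losing by
$$m\left(Dp+e^{-pL}\right)\le\varepsilon.\qquad∎$$

**Remark 1.** The risk is charged per deletion, so it does not grow with the length of the play. The saboteur gains nothing by waiting for a favorable moment, because the tosses that matter for a mark come after he has placed it.

### C. Teams without balance

The balance condition cannot be dropped from Theorem 4 as stated.

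**Proposition 1.** Some Büchi game with three travelers and budget three has a winning strategy, but no finite-memory strategy with a shared coin guarantees $3/4$.

*Proof.* The script has sites $u,v,z,z'$. At a *check*, $A_1$ inspects all sites, $A_2$ inspects $u$, and $A_3$ inspects $v$. Then $A_1$ may object, which ends the play and wins exactly when $T$ is none of
$$\emptyset,\quad\{u\},\quad\{v\},\quad\{u,v,z\},\quad\{u,v,z'\}.$$
An accepting loop plays $\mathrm{plant}(u)$, $\mathrm{plant}(z)$, a check, $\mathrm{plant}(v)$, $\mathrm{plant}(z')$, and another check. The saboteur decides when to leave it. In a non-accepting loop, $A_3$ then announces bits until $A_2$ names $z$ or $z'$. The final test is lost exactly when the other of these two sites is marked.

Suppose no objection is justified, $u$ is marked in iteration $s$, and $v$ is marked in iteration $t$. Then $z'$ is marked if $s\le t$, and $z$ is marked otherwise. The team wins by objecting when justified and letting $A_3$ transmit $t$, or zero if she has seen nothing.

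Apply Lemma 2, and suppose that a finite-memory strategy guarantees $3/4$. Let the saboteur follow the script, stop after $N$ iterations, and play the scenario for $s,t\in\{1,\dots,N\}$. Along the history without objections or deviations, the memory state of $A_3$ after the loop depends only on $t$ and the shared bits.

Anyone who knows this state, $s$, and the bits can simulate $A_2$ and $A_3$, and so decide whether $s\le t$ with probability at least $3/4$. This is a one-way public-coin protocol for comparison with messages of constant length. Such protocols require $\Omega(\log N)$ bits [15], a contradiction. ∎

For reachability, a restriction on the saboteur can replace balance. Call him *scheduled* if he must choose, before any shared bit is drawn, at most $m$ rounds in which he may mark. His moves and his choice of vertices remain adaptive.

**Theorem 5.** For reachability and any $k$ and $m$, an algorithm either reports correctly that the team has no winning strategy, or outputs a shared-coin strategy that wins with probability at least $1-\varepsilon$ against every scheduled saboteur.

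*Proof.* Let $G[r]$ be the game in which marking is allowed only up to round $r$. Over any public history, it has at most $W=(nr+1)^m$ scenarios. We claim that if the team can win $G[r]$, it can do so by round
$$g(r)=r+n^{k+1}(kW^2+1).$$

After round $r$, describe the situation by the positions, the set of scenarios still possible, and each traveler's equivalence relation "same view" on this set. The remaining play is a perfect-information reachability game on these descriptions. The team assigns a move to each equivalence class, and the opponent picks a scenario and a saboteur move. The scenarios that produce the same traveler moves are kept, and the new inspections split the classes.

No new marks appear, so the $k$ relations only shrink as sets of pairs. Together they take at most $kW^2+1$ values along a play. An attractor strategy never repeats a description, which proves the claim.

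Let $r_0=0$ and $r_{j+1}=g(r_j)$, and let $J\ge m/\varepsilon$ be a power of two. For each $j<J$, search exhaustively for a strategy that wins $G[r_j]$ by round $r_{j+1}$. If some search fails, the team cannot win $G[r_j]$, and hence cannot win $G$.

Otherwise, the team draws $j$ uniformly and plays the $j$-th strategy. It wins unless a scheduled round lies in $(r_j,r_{j+1}]$. This happens for at most $m$ of the $J$ values of $j$. ∎

## V. Related work

Sabotage games originate with van Benthem [2], and the classical game is PSPACE-complete [16]. Later variants treat random failures [17], quantitative costs [18], and temporal and epistemic specifications [19]. The closest work is [1], from which we take the model and the use of escapes and captures in reductions. Its lower bound stores a polynomial tape in the set of vertices that one traveler suspects. Ours store unbounded data in what two travelers know about each other.

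Distributed synthesis is undecidable in the presence of information forks [4], [20]. Known decidable cases assume hierarchical information [21], recurring common knowledge of the state [22], or broadcast environments [23]. Team sabotage games need not satisfy any of these conditions, even for $m=1$. Dimitrova and Finkbeiner [24] synthesize fault-tolerant systems on fully connected networks, whereas our travelers may be unable to communicate at all.

Berwanger, Kaiser, and Puchala [25] show that coordination games with observable objectives are decidable when their epistemic states are finite up to homomorphic equivalence. Theorem 1 and Lemma 4 are in that spirit, since they replace views by representatives. Theorem 2 rules out an effective exact reduction to a finite game once $m\ge2$.

Forcing agreement along chains of indistinguishable histories is the basis of consensus game acceptors [26]. Bollig et al. [27] use growing chains to encode counters for two processes under message adversaries. In our reductions, all moves are public and a play needs only two or four hidden events.

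Varghese and Lynch [6] use a random threshold to solve coordinated attack with small error. Theorem 4 applies this idea to synthesis, covering every two-traveler game and plays of infinite length. We know of no earlier undecidable class of distributed synthesis problems that becomes solvable in this way. Brice et al. [28] study teams without shared randomness in concurrent games whose state is visible.

## VI. Conclusion

A deletion budget affects teams differently from single travelers. One deletion leaves the game in EXPTIME for any team, while two make Büchi availability undecidable for two travelers. For two travelers and for balanced teams, a public source of randomness restores automatic synthesis at any positive risk. For Büchi objectives, private randomness does not.

Three questions remain open. We do not know whether two-traveler reachability is decidable for budgets two and three. We do not know whether $\varepsilon$-synthesis is solvable for unbalanced teams against an unrestricted saboteur, where Proposition 1 shows that unbounded memory can be necessary. Finally, our algorithms do not determine the best achievable probability when no winning strategy exists.
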